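# Feasible Iterates from Noisy Evaluations: Optimal Rates and the Exact Amount of Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inequality-constrained optimization from unbiased noisy values and gradients, with sub-Gaussian errors in the constraints and known problem constants. With prescribed probability, every iterate and every evaluation point must be feasible. For convex Lipschitz problems on a bounded set with a strictly feasible start, $\tilde O(\epsilon^{-2})$ evaluations give accuracy $\epsilon$, and no quadratic program is solved. For smooth nonconvex problems, $\tilde O(\epsilon^{-4})$ evaluations give an $\epsilon$-Fritz John point. Both exponents are optimal even without constraints.

We also find the exact asymptotic error. After $k$ evaluations it is equivalent in probability to $\max_\lambda\langle\lambda,\sigma\rangle\sqrt{2\log\log k/k}$, where $\lambda$ ranges over the multipliers and $\sigma$ lists the noise levels. In the nonconvex case this requires the Mangasarian–Fromovitz and second order sufficiency conditions at an accumulation point. Under Gaussian errors in the constraint values, no method with feasible iterates has a smaller constant, for almost every right-hand side.

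## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ \ j=1,\dots,m,\qquad x\in C, \tag{P}$$

where $C\subseteq\mathbb R^n$ is a known closed convex set. Write $X$ for the feasible set, $g_0=f$ and $g=(g_1,\dots,g_m)$.

Lawrence and Tits [13] give engineering reasons for remaining in $X$: the model may make no sense elsewhere, and a real-time computation may be interrupted at any moment. Their method moves along the solution of the *tilted* quadratic program (QP)

$$\min\ \tfrac12\langle d,Hd\rangle+\gamma\quad\text{s.t.}\quad\langle\nabla f(x),d\rangle\le\gamma,\quad g_j(x)+\langle\nabla g_j(x),d\rangle\le\gamma\eta .$$

The difficulty is to choose the amount of tilting. Too little endangers feasibility, and too much slows convergence. With exact data they show that superlinear convergence survives, at the cost of one QP and two least squares problems per iteration.

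When evaluations are experiments or stochastic simulations, both reasons for feasibility remain, but a line search can no longer tell whether a point is feasible. We therefore ask that, with probability at least $1-\delta$ over the entire run,

- **F1** every point at which an evaluation is made lies in $X$;
- **F2** for every $k$, the iterate $x_k$ available after $k$ evaluations lies in $X$.

How many evaluations do these requirements cost, and how far into $X$ must the iterates be pushed?

Without F1 and F2, convex problems with noisy constraints can be solved to accuracy $\epsilon$ in both objective and constraints with $O(\epsilon^{-2})$ evaluations [12, 24]. A noise-tolerant SQP method is analyzed in [17]. When the constraint is observed exactly, Hutchinson and Alizadeh [11] maintain feasibility at the usual square-root rate. Noisy *linear* constraints, which can be learned by regression, are treated in [22].

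Noisy nonlinear constraints under F1 are studied under the name of safe optimization. The best bounds known to us for several constraints are those of the barrier method of Usmanova, As, Kamgarpour and Krause [21]. They are $\tilde O(\epsilon^{-6})$ for smooth convex problems and $\tilde O(\epsilon^{-7})$ for smooth nonconvex ones. For a single smooth constraint, Usmanova and Levy [23] obtain $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-6})$. The optimal unconstrained rates are $\epsilon^{-2}$ [15] and $\epsilon^{-4}$ [1]. Here $\tilde O$ hides logarithmic factors.

We close both gaps and then identify the leading term of the error. Let $\sigma=(\sigma_1,\dots,\sigma_m)$ be the noise levels of the constraints, and put

$$\rho_k=\sqrt{\frac{2\log\log k}{k}},\qquad c^*=\max\{\langle\lambda,\sigma\rangle:\ \lambda\text{ is a multiplier at the solution}\}.$$

Under the assumptions stated below, the results are as follows.

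- For convex, possibly nonsmooth problems with a strictly feasible start, Algorithm A satisfies F1 and F2 and needs $\tilde O(\epsilon^{-2})$ evaluations. Its error is asymptotic to $c^*\rho_k$ (Theorem 1).
- For smooth nonconvex problems with a feasible start, Algorithm B satisfies F1 and F2 and finds an $\epsilon$-Fritz John point in $\tilde O(\epsilon^{-4})$ evaluations (Theorem 2). If it accumulates at a point satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) and second order sufficiency, its error is asymptotic to $c^*\rho_k$ (Theorem 3).
- Under Gaussian noise and for almost every right-hand side, feasible iterates must infinitely often keep a slack of $(1-o(1))\sigma_j\rho_k$ in all constraints at once. The constant $c^*$ is therefore optimal (Theorem 4 and Corollary 1).

The complexity bounds do not depend on $n$ and are logarithmic in $m$. Neither linear independence nor strict complementarity is needed.

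Several tools are borrowed. Evaluating at running averages is due to Nesterov and Shikhman [16] and Cutkosky [4]. Control of cumulative constraint violation appears in [14, 24], and the moving-comparator estimate in [25]. Time-uniform confidence bounds go back to Darling and Robbins [5], and we build ours from lines as in [10]. The descent step of Algorithm B is a sampled form of the $\epsilon$-active methods of Zoutendijk and Polak [26, 18]. Its majorants are related to those of [2]. Iterated logarithms are known to be unavoidable in sequential testing and estimation [7, 6, 8]. Theorem 4 is a result of this kind, in the sharp form needed here.

Section 2 states the algorithms and Section 3 analyzes them. Section 4 proves the lower bound. Sections 5 and 6 discuss limitations and conclude.

## 2 Algorithms

Call a random variable $\xi$ *$s$-sub-Gaussian* if $\mathbb E e^{t\xi}\le e^{s^2t^2/2}$ for all real $t$. The first assumption holds throughout.

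**Assumption 1.** An evaluation at $x\in X$ returns, for $j=0,\dots,m$, the affine function

$$\hat\ell^j(z)=g_j(x)+\xi^j+\langle a^j+\zeta^j,z-x\rangle .$$

Here $a^j$ is a gradient or subgradient of $g_j$ at $x$, determined before the errors are drawn. Conditionally on the past, all errors have mean zero, $\mathbb E\|\zeta^j\|^2\le\nu^2$, and $\xi^j$ is $\sigma_j$-sub-Gaussian for $j\ge1$. The positive numbers $\nu,\sigma_j$ are known.

Let $\ell^j$ be the same function without the errors. A request for an evaluation outside $X$ counts as a failure. To have the process defined on the whole probability space, we continue a failed run with exact linearizations at infeasible points.

Fix $\delta\in(0,1)$. Both algorithms derive their tilt from one function. For integers $i\ge3$ let

$$t_i=e^{i/\log i},\qquad\kappa_i=\log\frac{6m\,i\log^2 i}{\delta},$$

and define

$$b(t)=\inf_{i\ge3}\sqrt{\frac{\kappa_i}{2t_i}}\,(t+t_i),\qquad t\ge0 .$$

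This function is positive, nondecreasing and concave.

**Lemma 1.** *(i) If $S_0=0$ and the increments of $S_k$ are conditionally 1-sub-Gaussian, then $\mathbb P(\exists k:\ S_k>b(k))\le\delta/(3m)$.*

*(ii) For $t\ge16$,*

$$\sqrt{t\log(m+1)}\le b(t)\le2\sqrt{t\,(\log(6m/\delta)+6\log\log t)} .$$

*(iii) $b(t)\sim\sqrt{2t\log\log t}$ as $t\to\infty$.*

*Proof.* With $s=\sqrt{2\kappa_i/t_i}$, the process $\exp(sS_k-s^2k/2)$ is a nonnegative supermartingale. By the maximal inequality, $S_k$ crosses the $i$th line with probability at most $e^{-\kappa_i}$. Summing over $i$ gives (i).

The value of the $i$th line at $t$ is

$$\sqrt{2t\kappa_i}\,\cosh\left(\tfrac12\log(t/t_i)\right).$$

This gives the lower bound in (ii). The differences $\log t_{i+1}-\log t_i$ are at most $1/4$ and tend to zero, and $t_3<16$. Choose $i$ with $t_i\le t<t_{i+1}$. Then $\log i\le2\log\log t$ and $\log i\sim\log\log t$, which yields the upper bounds in (ii) and (iii).

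For the lower bound in (iii), note that $\kappa_i\ge\log\log t-\log2$ when $t_i\ge\sqrt t$. When $t_i<\sqrt t$, the hyperbolic cosine is at least $t^{1/4}/2$. □

### 2.1 Convex problems

**Assumption 2.** The set $C$ is compact with diameter at most $R$. The functions $g_0,\dots,g_m$ are convex and $G$-Lipschitz on $C$, with $\|a^j\|\le G$ and $\nu\le G$. A point $x_0\in C$ satisfies $g_j(x_0)\le-\beta<0$ for $j\ge1$. For $j\ge1$ and each $z\in C$, the error $\hat\ell^j(z)-\ell^j(z)$ is conditionally $\sigma_j$-sub-Gaussian.

Let $M$ be an upper bound on $GR$, on each $\sigma_j$, and on $|g_1|,\dots,|g_m|$ over $C$.

Certifying each new point separately would take about $\epsilon^{-2}$ samples per step near a solution. The algorithm instead keeps a running certificate $Y_k\in\mathbb R^m$ to which all earlier samples contribute. When the certificate does not permit a step, the algorithm retreats toward $x_0$, which is safe by convexity.

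**Algorithm A**

*Data:* $x_0,\beta,G,R,M,\sigma,\delta$.

*Parameters:* $\Lambda=4M/\beta$, $\omega=\log(m+1)$, and the least integer $k_0\ge16$ with $M(b(k_0)+1)\le\beta k_0/2$. Put

$$A_k=k_0+k,\quad\eta_k=b(A_k)-b(A_{k-1}),\quad V_k=M\sqrt{A_k/\omega},\quad\alpha_k=\frac{R}{\Lambda G\sqrt{A_k}} .$$

*Step 0 - Initialization.* Set $Y_0=0$, $w_1=x_0$, $k=1$.

*Step 1 - New iterate.* If all components of $Y_{k-1}$ are nonpositive, set $z_k=w_k$ (an *advance*). Otherwise set $z_k=x_0$ (a *retreat*). Set

$$x_k=x_{k-1}+(z_k-x_{k-1})/A_k$$

and evaluate once at $x_k$, obtaining $\hat\ell_k^0,\dots,\hat\ell_k^m$.

*Step 2 - Updates.* For $j=1,\dots,m$ set

$$\lambda_k^j=\Lambda\frac{e^{Y_{k-1}^j/V_k}}{1+\sum_ie^{Y_{k-1}^i/V_k}},\qquad Y_k^j=Y_{k-1}^j+\hat\ell_k^j(z_k)+\sigma_j\eta_k .$$

Let $q_k=\nabla\hat\ell_k^0+\sum_j\lambda_k^j\nabla\hat\ell_k^j$ after an advance and $q_k=0$ after a retreat. Let $w_{k+1}$ be the projection of $w_k-\alpha_kq_k$ onto $C$. Increase $k$ and return to Step 1.

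An iteration costs $O(mn)$ operations and one projection onto $C$, which is explicit for a ball or a box. The tilting parameter is $\eta_k$. By concavity of $b$ it decreases to zero, and

$$0\le\eta_k\le b(k_0)/k_0\le\beta/(2M). \tag{1}$$

### 2.2 Smooth problems

**Assumption 3.** $C=\mathbb R^n$, and $g_0,\dots,g_m$ have $L$-Lipschitz gradients, with $L>0$. On $X$, the function $f$ is bounded below and $\|\nabla g_j\|\le G$ for $j\ge1$. A point $x_0\in X$ is given.

We use the median-of-means device of [15]. A *batch of accuracy $\epsilon$* at $y$, if it is the $\tau$th batch of the run, consists of $J=\lceil8\log(6(2m+1)\tau^2/\delta)\rceil$ groups. Each group contains $\lceil576s^2/\epsilon^2\rceil$ evaluations, where $s=\max\{\nu,\sigma_1,\dots,\sigma_m\}$. For each constraint value and each gradient, select a group mean that lies within $\epsilon/6$ of more than half of the group means. If there is none, select the first. Call the estimates $\hat g_j$ and $\hat a_j$.

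By Chebyshev's inequality, each group mean is within $\epsilon/12$ of its target with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, a strict majority are that close except with probability $e^{-J/8}$. Hence, except with probability $\delta/(6\tau^2)$,

$$|\hat g_j-g_j(y)|\le\epsilon/4\quad(j\ge1),\qquad\|\hat a_j-\nabla g_j(y)\|\le\epsilon/4\quad(j\ge0). \tag{2}$$

**Algorithm B**

*Data:* $x_0,L,G,\nu,\sigma,\delta$.

*Parameters:* $K=2L+2G+1$, $\ \epsilon_i=2^{-i}$, $\ B_i=\nu i\sqrt{6(m+1)12^i/\delta}$.

*Step 0 - Initialization.* Set the working point $y=x_0$, and set $i=1$.

*Step 1 - Direction.* Take a batch of accuracy $\epsilon_i$ at $y$. With $I=\{j\ge1:\hat g_j\ge-3\epsilon_i/4\}$, solve

$$\min\ \tfrac12\|d\|^2+\gamma\quad\text{s.t.}\quad\langle\hat a_j,d\rangle\le\gamma,\quad j\in I\cup\{0\}.$$

*Step 2 - Move.* If $\|d\|>3\epsilon_i/4$, replace $y$ by $y+(\epsilon_i/K)\,d/\|d\|$ and return to Step 1.

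*Step 3 - Rest.* Set $y_i=y$ and evaluate $12^i$ times at $y_i$. Increase $i$ and return to Step 1.

*Iterates.* Suppose that $k$ evaluations have been made. Let $N_i$ count those made so far in Step 3 at $y_i$, and let $N=\sum N_i$. Let $\bar\ell^j$ be the average of the corresponding $N$ affine functions, and put

$$e(x)=\frac1N\sum_{i:N_i>0}\Big(B_i\|x-y_i\|+\frac L2N_i\|x-y_i\|^2\Big).$$

The iterate $x_k$ solves the strongly convex problem

$$\min\ \bar\ell^0(x)+e(x)\quad\text{s.t.}\quad\bar\ell^j(x)+e(x)\le-\sigma_j\frac{b(N)}N,\quad j=1,\dots,m. \tag{3}$$

If $N=0$ or (3) is inconsistent, $x_k$ is the working point.

Problem (3) does not affect the evaluations, so it need only be solved when an iterate is requested.

## 3 Convergence Analysis

### 3.1 Global convergence: convex problems

Assumptions 1 and 2 hold in this subsection. Let $x^*$ be a solution and $f^*=f(x^*)$. A multiplier is a vector $\lambda\ge0$ with

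$$f(x)+\langle\lambda,g(x)\rangle\ge f^*\qquad\text{for all }x\in C. \tag{4}$$

Multipliers exist by Slater's condition. Taking $x=x_0$ shows that $\|\lambda\|_1\le M/\beta=\Lambda/4$.

Write $\ell_k=(\ell_k^1,\dots,\ell_k^m)$ and

$$S_k^j=\sum_{s\le k}\big(\ell_s^j(z_s)-\hat\ell_s^j(z_s)\big).$$

The quantities $z_k,x_k,w_k,\lambda_k$ and $\ell_k^j$ are determined before the $k$th errors are drawn. In particular $S_k^j$ has conditionally $\sigma_j$-sub-Gaussian increments.

**Lemma 2.** *For $j=0,\dots,m$ and $k\ge0$,*

$$A_kg_j(x_k)\le k_0g_j(x_0)+\sum_{s\le k}\ell_s^j(z_s). \tag{5}$$

*For $j\ge1$ it follows that*

$$A_kg_j(x_k)\le Y_k^j+S_k^j-\sigma_jb(A_k)-M. \tag{6}$$

*With probability at least $1-\delta$, every $x_k$ is feasible.*

*Proof.* We have $A_kx_k=A_{k-1}x_{k-1}+z_k$. The function $\ell_k^j$ is affine, lies below $g_j$, and agrees with it at $x_k$. Therefore

$$A_kg_j(x_k)=A_{k-1}\ell_k^j(x_{k-1})+\ell_k^j(z_k)\le A_{k-1}g_j(x_{k-1})+\ell_k^j(z_k),$$

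and summation gives (5). For $j\ge1$, the sum in (5) equals $Y_k^j+S_k^j-\sigma_j(b(A_k)-b(k_0))$. Since $\beta k_0\ge\sigma_jb(k_0)+M$, we obtain (6).

By Lemma 1, with probability at least $1-\delta$ we have $S_k^j\le\sigma_jb(A_k)$ for all $j\ge1$ and all $k$. On this event we argue by induction. After a retreat, $x_k$ is a convex combination of the feasible points $x_{k-1}$ and $x_0$. After an advance, convexity and (6) give

$$A_kg_j(x_k)\le A_{k-1}g_j(x_{k-1})+M\le Y_{k-1}^j\le0. \qquad\square$$

It remains to show that retreats do not slow the method. A retreat occurs only when $\lambda_k$ is large, and the gain in the constraints then pays for the loss in the objective.

For $0<r\le\beta/M$, let $u^r$ minimize $f$ over $\{x\in C:g(x)\le-r\sigma\}$. This set contains $x_0$. Put

$$c(r)=\frac{f(u^r)-f^*}{r}.$$

The optimal value of (P) with constraints $g+\theta\le0$ is a convex function of $\theta$. It is finite near zero, and its subdifferential at zero is the set of multipliers [20]. Its derivative in the direction $\sigma$ is thus $c^*$, so

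$$\lim_{r\downarrow0}c(r)=c^*,\qquad0\le c(r)\le c(\beta/M)\le\Lambda M/4. \tag{7}$$

**Lemma 3.** *Let $Y_k^+=\max\{0,Y_k^1,\dots,Y_k^m\}$. For $0<r\le\beta/M$,*

$$\mathbb E\big[A_k(f(x_k)-f^*)+\Lambda Y_k^+\big]\le c(r)b(A_k)+k_0M+\Lambda M\sum_{s\le k}(\eta_s-r)_++18\Lambda M\sqrt{\omega A_k}.$$

*Proof.* Define

$$\Phi_V(Y)=\Lambda V\log\Big(1+\sum_je^{Y^j/V}\Big).$$

Then $\Phi_{V_k}(Y_k)\ge\Lambda Y_k^+$, $\ \Phi_V(0)=\Lambda\omega V$, and $\lambda_s=\nabla\Phi_{V_s}(Y_{s-1})$. The derivative of $\Phi_V$ with respect to $V$ is $\Lambda$ times an entropy, so it lies in $[0,\Lambda\omega]$. Its second derivative in a direction $\Delta$ is $\Lambda/V$ times a variance, so it is at most $\Lambda\|\Delta\|_\infty^2/V$.

Let $\Delta_s=\ell_s(z_s)+\eta_s\sigma$, which satisfies $\|\Delta_s\|_\infty\le3M$. Let $\mathbb E_s$ denote expectation given the past before evaluation $s$. Jensen's inequality for the logarithm and the sub-Gaussian bound give

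$$\mathbb E_s\Phi_{V_s}(Y_s)\le\Phi_{V_s}(Y_{s-1}+\Delta_s)+\frac{\Lambda M^2}{2V_s}\le\Phi_{V_s}(Y_{s-1})+\langle\lambda_s,\Delta_s\rangle+\frac{5\Lambda M^2}{V_s}.$$

Sum over $s$. The initial value and the changes in $V_s$ contribute at most $\Lambda\omega V_k$, and $\sum_{s\le k}A_s^{-1/2}\le2\sqrt{A_k}$. Adding (5) for $j=0$ yields

$$\mathbb E\big[A_k(f(x_k)-f^*)+\Lambda Y_k^+\big]\le k_0M+11\Lambda M\sqrt{\omega A_k}+\sum_{s\le k}\mathbb E\,T_s, \tag{8}$$

where $T_s=\ell_s^0(z_s)-f^*+\langle\lambda_s,\Delta_s\rangle$.

At a retreat some $Y_{s-1}^j$ is positive, so $\|\lambda_s\|_1\ge\Lambda/2$. By (1), each component of $\Delta_s$ is at most $-\beta/2$. Hence $T_s\le M-\Lambda\beta/4=0$.

At an advance we compare $w_s$ with the deterministic point

$$u_s=x^*+\min\{1,\eta_s/r\}\,(u^r-x^*).$$

By convexity, $f(u_s)-f^*\le c(r)\eta_s$ and $g(u_s)+\eta_s\sigma\le(\eta_s-r)_+\sigma$. Since $\ell_s^j\le g_j$, both kinds of step satisfy

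$$T_s\le\mathbb E_s\langle q_s,w_s-u_s\rangle+c(r)\eta_s+\Lambda M(\eta_s-r)_+ . \tag{9}$$

Put $D_s=\|w_s-u_s\|^2\le R^2$. Because projection is nonexpansive,

$$\langle q_s,w_s-u_s\rangle\le\frac{D_s-D_{s+1}+2R\|u_{s+1}-u_s\|}{2\alpha_s}+\frac{\alpha_s}2\|q_s\|^2 .$$

The points $u_s$ move monotonically along a segment, so their total displacement is at most $R$. Also $\mathbb E\|q_s\|^2\le2(1+\Lambda)^2G^2\le4\Lambda^2G^2$, since $\Lambda\ge4$. As $\alpha_s$ decreases,

$$\sum_{s\le k}\mathbb E\langle q_s,w_s-u_s\rangle\le\frac{3R^2}{2\alpha_k}+4\Lambda GR\sqrt{A_k}\le7\Lambda M\sqrt{\omega A_k}.$$

Insert this and (9) in (8), and use $\sum_{s\le k}\eta_s\le b(A_k)$. □

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm A satisfies F1 and F2 with probability at least $1-\delta$. For every $k\ge1$,*

$$\mathbb E|f(x_k)-f^*|\le200\,\frac{M^2}\beta\sqrt{\frac{\log(6m/\delta)+6\log\log(k+16)}{k+16}}. \tag{10}$$

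*Moreover,*

$$\lim_{k\to\infty}\mathbb E\left|\frac{f(x_k)-f^*}{\rho_k}-c^*\right|=0. \tag{11}$$

*Proof.* Feasibility follows from Lemma 2, since the iterates are the evaluation points.

Choose a multiplier $\lambda^*$ with $\langle\lambda^*,\sigma\rangle=c^*$, and let $W_k=A_k(f(x_k)-f^*)-c^*b(A_k)$. By (4) and (6),

$$W_k+\tfrac\Lambda4Y_k^++\langle\lambda^*,S_k\rangle\ge0 .$$

The last term has mean zero, and its mean absolute value is at most $\Lambda M\sqrt k/4$. Hence

$$\mathbb E|W_k|\le\mathbb E\big[W_k+\tfrac\Lambda2Y_k^+\big]+\tfrac14\Lambda M\sqrt k .$$

Lemma 3 now gives

$$\mathbb E|W_k|\le(c(r)-c^*)b(A_k)+k_0M+\Lambda M\sum_{s\le k}(\eta_s-r)_++19\Lambda M\sqrt{\omega A_k}. \tag{12}$$

First take $r=\beta/M$. The sum vanishes by (1). Minimality of $k_0$ implies that either $k_0=16$ or $k_0-1<\frac\Lambda2(b(k_0)+1)$. In both cases $k_0\le4\Lambda b(A_k)$. With (7) and Lemma 1(ii), this yields

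$$A_k\,\mathbb E|f(x_k)-f^*|\le24\Lambda Mb(A_k).$$

The upper bound in Lemma 1(ii), divided by $t$, is decreasing for $t\ge16$. This proves (10).

Next fix any $r$. The sum in (12) is bounded, because $\eta_s\to0$. Also $\sqrt{A_k}=o(b(A_k))$. Thus $\limsup\mathbb E|W_k|/b(A_k)\le c(r)-c^*$. Let $r\downarrow0$ and use $b(A_k)/A_k\sim\rho_k$ to obtain (11). □

The integrands in (10) and (11) are nonnegative. Both statements therefore remain valid when restricted to runs that never leave $X$, where our convention about failed runs plays no role.

### 3.2 Global convergence: smooth problems

Assumptions 1 and 3 now hold. Call $y\in X$ an *$\epsilon$-Fritz John point* if there are weights $\mu^0,\dots,\mu^m\ge0$ with sum one such that

$$\Big\|\sum_{j=0}^m\mu^j\nabla g_j(y)\Big\|\le\epsilon,\qquad\mu^j=0\ \text{ whenever }j\ge1\text{ and }g_j(y)<-\epsilon .$$

Let $\bar\xi^j$ be the average of the value errors $\xi^j$ over the first $N$ evaluations made in Step 3. Let $\mathcal G$ be the event on which the following hold.

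- (a) Every batch satisfies (2).
- (b) For all $i$ and $j\ge0$, each partial sum of the errors $\zeta^j$ during the rest at $y_i$ has norm at most $B_i$.
- (c) For all $N\ge1$ and $j\ge1$, we have $-\bar\xi^j\le\sigma_jb(N)/N$.

Each condition fails with probability at most $\delta/3$. For (a), sum $\delta/(6\tau^2)$ over $\tau$. For (b), Doob's inequality gives the bound $12^i\nu^2/B_i^2=\delta/(6(m+1)i^2)$ for each pair $(i,j)$. For (c), apply Lemma 1, noting that whether an evaluation belongs to Step 3 is decided before it is made. Thus $\mathbb P(\mathcal G)\ge1-\delta$.

**Lemma 4.** *On $\mathcal G$, each move of stage $i$ preserves feasibility and reduces $f$ by at least $\epsilon_i^2/(4K)$. The point $y_i$ is an $\epsilon_i$-Fritz John point.*

*Proof.* Write $\epsilon=\epsilon_i$ and $h=\epsilon/K$. The optimality conditions of the QP give

$$d=-\sum_j\mu^j\hat a_j,\qquad\gamma=-\|d\|^2,$$

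with weights $\mu^j\ge0$ of sum one, supported on $I\cup\{0\}$.

Suppose that a move is made, to $y^+$. For $j\in I\cup\{0\}$, (2) gives

$$g_j(y^+)-g_j(y)\le h\Big(-\frac{3\epsilon}4+\frac\epsilon4\Big)+\frac L2h^2\le-\frac{h\epsilon}4 .$$

For the other constraints $g_j(y)<-\epsilon/2$, so $g_j(y^+)\le-\epsilon/2+h(G+1/4)\le0$.

If no move is made, then $\|\sum\mu^j\nabla g_j(y)\|\le\|d\|+\epsilon/4\le\epsilon$. Also $g_j(y)\ge-\epsilon$ for $j\in I$. □

**Lemma 5.** *On $\mathcal G$, whenever $N\ge1$,*

$$|\bar\ell^j(x)-\bar\xi^j-g_j(x)|\le e(x)\qquad\text{for all }x\text{ and all }j\ge0. \tag{13}$$

*Every point feasible for (3) satisfies*

$$g_j(x)\le-\sigma_jb(N)/N-\bar\xi^j\le0,\qquad j\ge1. \tag{14}$$

*Proof.* The exact linearization at $y_i$ differs from $g_j(x)$ by at most $\frac L2\|x-y_i\|^2$. By (b), the gradient errors at $y_i$ contribute at most $B_i\|x-y_i\|$ in total. Averaging gives (13). Then (14) follows from the constraints of (3) and from (c). □

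**Theorem 2.** *Under Assumptions 1 and 3, the following hold for Algorithm B on $\mathcal G$, and hence with probability at least $1-\delta$.*

*(i) F1 and F2 are satisfied.*

*(ii) For every $\epsilon\in(0,1/2]$, an $\epsilon$-Fritz John point $y_i$ is found within*

$$O\Big(\epsilon^{-4}\log\frac{m}{\epsilon\delta}\Big)$$

*evaluations. The implied constant depends only on $L$, $G$, $\nu$, $\max_j\sigma_j$ and $f(x_0)-\inf_Xf$.*

*(iii) Every accumulation point of $\{y_i\}$ at which MFCQ holds is a KKT point.*

*Proof.* Part (i) follows from Lemmas 4 and 5.

By Lemma 4, the first $i$ stages contain at most $4K(f(x_0)-\inf_Xf)4^i+i$ batches. Each uses $O(4^i\log(m2^i/\delta))$ evaluations, and the rests use $O(12^i)$ in total. Taking $i=\lceil\log_2(1/\epsilon)\rceil$ proves (ii).

For (iii), pass to a subsequence along which the weights converge. The limit satisfies the Fritz John conditions, and MFCQ excludes $\mu^0=0$. □

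A uniform form of MFCQ turns (ii) into a bound for KKT points. Suppose that $\|\nabla f\|\le G$ on $X$. Suppose also that, at each $y\in X$, all convex combinations of the constraint gradients with $g_j(y)\ge-\chi$ have norm at least $\chi>0$. For $\epsilon\le\chi/2$ we then have $\chi(1-\mu^0)\le\epsilon+G\mu^0$, so $\mu^0\ge\chi/(2G+2\chi)$. Dividing by $\mu^0$ gives a KKT residual of order $\epsilon$.

### 3.3 Local convergence

Let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$. Fix a point $x^*$ with the following properties, and write $f^*=f(x^*)$.

**Assumption 4.** The functions are twice continuously differentiable near $x^*$, which is a KKT point satisfying MFCQ. For every KKT multiplier $\lambda$, we have $\langle h,\nabla^2_{xx}\mathcal L(x^*,\lambda)h\rangle>0$ for all nonzero $h$ in the critical cone

$$\{h:\ \langle\nabla f(x^*),h\rangle=0,\ \ \langle\nabla g_j(x^*),h\rangle\le0\text{ for all active }j\}.$$

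Let $\mathcal E$ be the event that $\mathcal G$ occurs and $x^*$ is an accumulation point of $\{y_i\}$.

**Lemma 6.** *Under Assumption 4, let $\lambda$ be a multiplier and $\epsilon\in(0,1)$. All $x\in X$ near $x^*$ satisfy*

$$f(x)-f^*\ge-(1-\epsilon)\langle\lambda,g(x)\rangle .$$

*Proof.* Replace the objective by $f+(1-\epsilon)\langle\lambda,g\rangle$. Its gradient at $x^*$ is $\epsilon\nabla f(x^*)$, so the critical cone is unchanged. The vector $\epsilon\lambda$ is a multiplier for the new problem, with the same Lagrangian as before. Second order sufficiency shows that $x^*$ is a local minimizer. □

The next estimate is of the classical upper Lipschitz type [19, 9]. We include its short proof.

**Lemma 7.** *Under Assumptions 1, 3 and 4, on $\mathcal E$ we have $\|y_i-x^*\|=O(2^{-i})$ and $N/k\to1$.*

*Proof.* The objective values at the working points decrease to $f^*$, and the step lengths tend to zero. Since $x^*$ is a strict local minimizer, $f-f^*$ has a positive lower bound on the feasible part of any small closed annulus centered at $x^*$. Late working points can neither enter such an annulus nor jump across it. Hence $y_i\to x^*$.

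Suppose that $s_i=\|y_i-x^*\|$ satisfies $\epsilon_i/s_i\to0$ along a subsequence. Normalize the Fritz John weights at $y_i$ to $\lambda_i^j=\mu_i^j/\mu_i^0$. By MFCQ these are defined and bounded for large $i$. Passing to a further subsequence, we may assume that $\lambda_i$ tends to a multiplier $\lambda$, that all $\lambda_i$ have the same support $J$, and that $(y_i-x^*)/s_i\to h$.

Feasibility gives $\langle\nabla g_j(x^*),h\rangle\le0$ for active $j$. For $j\in J$ we have $|g_j(y_i)|\le\epsilon_i=o(s_i)$, so $j$ is active and equality holds. The support of $\lambda$ lies in $J$, and hence $\langle\nabla f(x^*),h\rangle=0$. Thus $h$ is a critical unit vector, and $\langle\nabla_x\mathcal L(x^*,\lambda_i),h\rangle=0$. It follows that

$$o(s_i)=\langle\nabla_x\mathcal L(y_i,\lambda_i),h\rangle=s_i\langle h,\nabla^2_{xx}\mathcal L(x^*,\lambda)h\rangle+o(s_i),$$

contrary to Assumption 4. This proves the first claim.

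Consequently $f(y_{i-1})-f^*=O(2^{-i})$. By Lemma 4, stage $i$ has $O(2^i)$ batches, which use $O(i8^i)$ evaluations in total. This is negligible beside the $12^{i-1}$ evaluations of the preceding rest. □

**Theorem 3.** *Under Assumptions 1, 3 and 4, the iterates of Algorithm B converge to $x^*$ in probability on $\mathcal E$. For every $\epsilon>0$,*

$$\lim_{k\to\infty}\mathbb P\left(\mathcal E\ \text{ and }\ \Big|\frac{f(x_k)-f^*}{\rho_k}-c^*\Big|>\epsilon\right)=0 .$$

*Proof.* All limits are taken on $\mathcal E$, and $o_P$ refers to convergence in probability there. Since $N\le k$ and $N/k\to1$, Doob's inequality and Lemma 1 give

$$\bar\xi^j=o_P(\rho_k)\quad(j\ge1),\qquad b(N)/N\sim\rho_k. \tag{15}$$

Consider the linear program

$$\min\ \langle\nabla f(x^*),w\rangle\quad\text{s.t.}\quad\langle\nabla g_j(x^*),w\rangle\le-\sigma_j\ \text{ for active }j .$$

It is feasible by MFCQ, and by duality its value is $c^*$. Let $w$ solve it, and put $u_k=x^*+(1+\epsilon)\rho_kw$.

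Let $p$ be the index of the latest rest that has begun, so that $N$ is of order $12^p$. Lemma 7 gives

$$Ne(u_k)=O\big(p\,3^{p/2}+p\sqrt N\rho_k+3^p+N\rho_k^2\big)=o(\sqrt N),$$

because $3<\sqrt{12}$. Hence $e(u_k)=o(\rho_k)$. The same estimate holds for $e(x^*)$.

For active $j$, (13) and (15) yield

$$\bar\ell^j(u_k)+e(u_k)+\sigma_j\frac{b(N)}N\le g_j(u_k)+2e(u_k)+\bar\xi^j+\sigma_j\frac{b(N)}N\le-\epsilon\sigma_j\rho_k+o_P(\rho_k).$$

For inactive $j$, the left side tends in probability to $g_j(x^*)<0$. Thus $u_k$ is feasible for (3), except on an event of vanishing probability. When it is feasible, (13) and the optimality of $x_k$ give

$$f(x_k)\le\bar\ell^0(x_k)-\bar\xi^0+e(x_k)\le f(u_k)+2e(u_k)=f^*+(1+\epsilon)c^*\rho_k+o(\rho_k). \tag{16}$$

Next choose a multiplier $\lambda^*$ with $\langle\lambda^*,\sigma\rangle=c^*$, and consider the affine function

$$\Psi=\bar\ell^0-\bar\xi^0+\sum_{j\ge1}\lambda^{*,j}\bar\ell^j .$$

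Its value at $x^*$ is $f^*+o_P(1)$, by (13) and (15). Its gradient tends to zero, by (b) and Lemma 7. Since $\bar\ell^j(x_k)\le0$ for $j\ge1$, (16) implies

$$\Psi(x_k)+e(x_k)\le f^*+o(1).$$

Also $e(x)\ge\frac L2\|x-\bar y\|^2$, where $\bar y=\sum N_iy_i/N\to x^*$. Therefore $x_k\to x^*$ in probability.

Lemma 6, (14) and (15) now give $f(x_k)-f^*\ge(1-\epsilon)c^*\rho_k-o_P(\rho_k)$. Since $\epsilon$ is arbitrary, this and (16) prove the theorem. □

## 4 Optimality of the Tilt

Fix measurable functions $f,g$. For $\theta\in\mathbb R^m$, let $(P_\theta)$ be the problem with constraints $g(x)+\theta\le0$. Each evaluation returns the values $g_j(x)+\theta_j$ with independent $\mathcal N(0,\sigma_j^2)$ errors.

We allow any measurable, possibly randomized method. It may know $f$ and $g$ exactly, and it may evaluate outside the feasible set. Only $\theta$ is unknown. Let $\mathcal S$ be the event that all its iterates are feasible for $(P_\theta)$, and put $k_i=(i!)^6$.

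**Theorem 4.** *For every such method and Lebesgue-almost every $\theta$, the following holds almost surely on $\mathcal S$. For each $\epsilon>0$, the set of indices $i$ such that*

$$g_j(x_{k_i})+\theta_j\le-(1-\epsilon)\sigma_j\rho_{k_i}\qquad\text{for all }j=1,\dots,m$$

*has density one.*

*Proof.* Draw the $\theta_j$ independently from $\mathcal N(0,\sigma_j^2)$. By Fubini's theorem it suffices to prove the assertion under the joint law. A finite intersection of sets of density one has density one. We may therefore fix $j$ and scale so that $\sigma_j=1$.

Let $\mathcal F_i$ be generated by the method's randomization and the first $k_i$ observations. Given $\mathcal F_i$, the variable $\theta_j$ is normal with some mean $\hat\theta_i$ and standard deviation $s_i=(k_i+1)^{-1/2}$. In particular $Z_i=(\theta_j-\hat\theta_i)/s_i$ is standard normal. Define

$$U_i=\min_{k\le k_i}\big(-g_j(x_k)\big),\qquad a_i=\frac{U_i-\hat\theta_i}{s_i},\qquad a_i'=\frac{U_{i-1}-\hat\theta_i}{s_i}.$$

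The $U_i$ are adapted and nonincreasing. On $\mathcal S$ we have $U_i\ge\theta_j$ for all $i$.

The events $\{U_i<\theta_j\le U_{i-1}\}$ are disjoint. Their conditional probabilities given $\mathcal F_i$ thus have a sum of expectation at most one. Writing $Q$ for the standard normal upper tail, we obtain

$$\sum_i\big(Q(a_i)-Q(a_i')\big)<\infty\qquad\text{almost surely.} \tag{17}$$

Conditioning on $\mathcal F_{i-1}$ gives

$$\mathbb P(|\theta_j-U_{i-1}|\le2is_i)=O(is_i/s_{i-1})=O(i^{-2}).$$

The probabilities $\mathbb P(|Z_i|>i)$ are also summable. By the Borel–Cantelli lemma, almost surely on $\mathcal S$ we have $a_i'\ge i$ for all large $i$. Then (17) implies $\sum_iQ(a_i)<\infty$.

Fix a rational $\epsilon\in(0,1/2)$, and let

$$T=\{i:a_i\le(1-\epsilon)\sqrt{2\log i}\},\qquad T'=\{i:|Z_i|\ge\epsilon\sqrt{2\log i}\}.$$

For large $i\in T$ we have $Q(a_i)\ge1/i$, so $\sum_{i\in T}1/i<\infty$ almost surely on $\mathcal S$. Moreover,

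$$\mathbb E\sum_{i\in T'}\frac1i\le\sum_i2i^{-1-\epsilon^2}<\infty .$$

By Kronecker's lemma both sets have density zero. For $i$ outside them,

$$-g_j(x_{k_i})-\theta_j\ge U_i-\theta_j=s_i(a_i-Z_i)\ge(1-2\epsilon)s_i\sqrt{2\log i}.$$

Finally, $\log\log k_i\sim\log i$, so $s_i\sqrt{2\log i}\sim\rho_{k_i}$. □

**Corollary 1.** *For every such method, almost every $\theta$ has the following properties. Here $f^*$ and $c^*$ refer to $(P_\theta)$, and $\epsilon>0$ is arbitrary.*

*(i) If $(P_\theta)$ is convex, satisfies Slater's condition and has a solution, then*

$$\liminf_{k\to\infty}\ \mathbb P\big(\mathcal S\ \text{ and }\ f(x_k)-f^*\le(c^*-\epsilon)\rho_k\big)=0 .$$

*(ii) If $C=\mathbb R^n$ and $x^*$ satisfies Assumption 4 for $(P_\theta)$, the same holds when the event also requires $x_k$ to lie in a suitable neighborhood of $x^*$.*

*Proof.* Apply (4) in case (i), and Lemma 6 in case (ii), with a multiplier attaining $c^*$. By Theorem 4, almost surely the event in question occurs at $k=k_i$ only for a set of $i$ of density zero. By dominated convergence, the Cesàro averages of its probabilities along $k_i$ tend to zero. □

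Gaussian value errors with exact gradients satisfy the noise assumptions of both algorithms, with the same $\sigma_j$. In that model the constants in Theorems 1 and 3 are therefore optimal for almost every right-hand side.

The factor $M^2/\beta$ in (10) is also necessary. For $\beta\le M/2$, take

$$C=[0,1],\qquad f(x)=-Mx,\qquad g_1(x)=2\beta x-\beta,\qquad\sigma_1=M .$$

For $\theta\in(-\beta/2,0)$, Assumption 2 holds with $x_0=0$, and $c^*=M^2/(2\beta)$.

## 5 Discussion

The lower bound uses only F2, whereas the algorithms satisfy both requirements. In the settings where the bounds match, once all iterates must be feasible, confining the evaluations to $X$ does not change even the leading constant.

The iterated logarithm comes from demanding feasibility over a run of unbounded length. Suppose that a budget $T$ is fixed in advance. In Algorithm A one may then use the single line

$$b(t)=\sqrt{\kappa/(2T)}\,(t+T),\qquad\kappa=\log(3m/\delta).$$

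Lemmas 2 and 3 and inequality (12) remain valid. When $T$ is large enough that $k_0\le T$, they give an expected error of order $(M^2/\beta)\sqrt{\kappa/T}$.

The results have several restrictions.

- The algorithms need known bounds on the noise and on the problem constants.
- In Theorem 1, $\sigma_j$ bounds the error of the whole linearization over $C$, so it includes gradient noise. We do not show that this contribution is necessary. In Theorem 3, $\sigma_j$ involves only the value errors.
- Since $\log\log k$ grows very slowly, terms of order $k^{-1/2}$ will matter at any practical budget. The finite-time statements are (10) and Theorem 2(ii).
- Monotone descent is proved only for the working points of Algorithm B.
- We report no numerical experiments.

## 6 Conclusions

For the convex and smooth nonconvex classes considered here, noisy problems can be solved from inside the feasible set at the optimal unconstrained exponents. For convex problems this takes one evaluation and one projected gradient step per iteration. The appropriate tilt leaves a slack of $\sigma_j\sqrt{2\log\log k/k}$ in constraint $j$, and the multipliers convert these slacks into the leading error in the objective.

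We have not treated evaluations that return only function values, or nonsmooth nonconvex constraints. It would also be useful to obtain the rate of Theorem 3 from a single-loop method with quasi-Newton scaling, closer to standard SQP practice [3].
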